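# THE LIMITS OF FACTORISATION FOR THE INDEPENDENT NATURAL EXTENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factorisation properties of the independent natural extension concern gambles that depend on disjoint sets of variables. We study what happens when the sets overlap. Consider finitely many finite-valued quantities, each with a prescribed set of variables and a prescribed lower prevision. Factorisation gives a bound on their joint lower prevision that uses only which sets are disjoint. We show that suitable functions and marginals, on large finite spaces, attain this bound to any accuracy, for all gambles at once. In particular, there are arbitrarily many nearly fair events, with each variable affecting only two of them, that occur all together or not at all with upper probability close to one. We determine the Hölder-type inequalities and the sharp local lemma that hold for all marginals, and relate the worst-case law of large numbers for nearly fair events to the Lovász number. When the prescribed previsions are linear, the construction also works for a strongly Kuznetsov product. Finally, we recover Finner's inequality, and an exponential law of large numbers for bounded overlap, in terms of iterated upper previsions.

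*Key words and phrases.* Epistemic independence, independent natural extension, factorisation, dependency graph, Finner's inequality, law of large numbers.

## 1. Introduction

**Background and motivation.** Suppose that several quantities are computed from independent variables, and that some of them use the same variables. How much independence is left?

Precise probability offers two answers. The coarse one records only which quantities have no variable in common. This *dependency graph* underlies Janson's concentration inequalities [13] and Shearer's form of the Lovász local lemma [18]. The fine answer records which variables are shared, and it can be far stronger. Take one variable for each game of a round-robin tournament, and for each player an event that depends on her own games. Any two events share a variable, so the dependency graph tells us nothing. But each variable is used only twice. The events therefore satisfy Finner's generalisation of Hölder's inequality [8], and an exponential law of large numbers [9].

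For coherent lower previsions, these inequalities pass directly to the strong product, which is an envelope of precise products. The *independent natural extension* is generally not such an envelope. Walley [19] introduced it for two variables, and De Cooman, Miranda and Zaffalon [7] developed it for any finite number. They proved that it is productive and strongly factorising, so that it obeys the law of large numbers of Ref. [5]. Cozman [2] obtained better constants in that law, and De Bock extended factorisation to credal networks [3] and to infinite spaces [4]. None of these results covers the tournament. To our knowledge, it has not been determined whether the fine answer survives under epistemic independence.

**Aims and contributions.** We show that it does not. Consider bounds that hold for all marginals and that are expressed through the lower previsions of the individual quantities. Among these, the bound that follows from Ref. [7] is optimal, in the sense of Theorem 2.

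Section 2 recalls what we need. Section 3 defines the coarse bound, which we call the *graph extension*, and shows that independent natural extensions approximate it for every pattern of overlaps. For linear local models, so do strongly Kuznetsov products, which have the strongest factorisation property considered in Ref. [7]. Section 4 draws conclusions for Hölder-type inequalities, the law of large numbers and the local lemma. Section 5 shows which change to the local information restores Finner's inequality.

The closest analogue we know of is in quantum information. Shearer's bound is not always tight for events determined by stochastically independent variables [11, 14], but He, Li, Sun and Zhang [12] proved it tight for subspaces of tensor products. Our theorem concerns a different model, and covers every gamble, including the event that appears in the local lemma.

Section 6 lists open problems. The proofs are in Appendix A and the counterexamples in Appendix B.

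## 2. Coherent lower previsions and independent products

All possibility spaces are finite. A *gamble* is a real-valued function. We identify events with their indicators, and mass functions with their expectation operators. A *coherent lower prevision* $\underline P$ is the lower envelope of a non-empty closed convex set $\mathscr M(\underline P)$ of mass functions, and $\overline P(f):=-\underline P(-f)$. It is *linear* if this set is a singleton, and *finitely generated* if it is a polytope.

Let $U$ and $V$ be variables with a joint law, and $\mathscr C$ a closed convex set of laws for $U$. We write
$$U\mid V\in\mathscr C$$
if the law of $U$ given $V=v$ belongs to $\mathscr C$ for every $v$ of positive probability. The joint laws with this property form a closed convex set. By convexity, the property persists when $V$ is replaced by a function of $V$.

Consider variables $X_n$ in $\mathscr X_n$ with marginals $\underline P_n$, for $n$ in a finite set $N$. We denote their independent natural extension by $\underline E_N$ and their strong product by $\underline S_N$. The dual form of the explicit formula in [7, Theorem 16] is
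$$P\in\mathscr M(\underline E_N)\iff X_n\mid X_{N\setminus\{n\}}\in\mathscr M(\underline P_n)\text{ under }P\text{, for all }n\in N.\tag{1}$$

Let $f$ and $g$ range over pairs of gambles that depend on disjoint sets of variables. A coherent lower prevision $\underline P$ on $\mathscr X_N$ is

- *productive* if $\underline P(f[g-\underline P(g)])\ge0$ whenever $f\ge0$;
- *strongly factorising* if $\underline P(fg)=\underline P(f\underline P(g))$ whenever $f\ge0$;
- *strongly Kuznetsov* if $[\underline P(fg),\overline P(fg)]$ is the interval product of $[\underline P(f),\overline P(f)]$ and $[\underline P(g),\overline P(g)]$.

Each property implies the ones above it. The independent natural extension has the first two [7, Proposition 19 and Theorem 24]. It also commutes with marginalisation and is associative [7, Theorems 18 and 23].

## 3. The graph extension

**3.1. Basic definitions.** Fix a finite family of non-empty sets $S_j\subseteq N$, $j\in J$, called *scopes*. Let
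$$J_n:=\{j\in J: n\in S_j\},\qquad D_j:=\{i\in J: S_i\cap S_j=\emptyset\},\qquad k:=\max_{n\in N}|J_n|.$$
For each $j$, fix a coherent lower prevision $\underline Q_j$ on a finite set $\mathscr Z_j$, called its *local model*, and write $\mathscr Q_j:=\mathscr M(\underline Q_j)$.

**Definition 1.** A *system* consists of finite sets $\mathscr X_n$, marginals $\underline P_n$, and quantities $Z_j$ in $\mathscr Z_j$, where $Z_j$ is a function of $X_{S_j}$. It *respects* the local models if $\underline E_N(f(Z_j))\ge\underline Q_j(f)$ for all $j$ and all gambles $f$ on $\mathscr Z_j$.

**Definition 2.** Let $\mathscr G$ be the set of laws on $\mathscr Z_J$ under which $Z_j\mid Z_{D_j}\in\mathscr Q_j$ for all $j\in J$. Its lower envelope $\underline G$ is the *graph extension* of the local models.

This is an undirected counterpart of the irrelevant natural extension of a credal network [3]. The set $\mathscr G$ contains all products of elements of the $\mathscr Q_j$, so $\underline G$ has marginals $\underline Q_j$. It depends on the scopes only through which pairs are disjoint. Productivity gives the following bound.

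**Proposition 1.** *If a system respects the local models, then $\underline E_N(F(Z_J))\ge\underline G(F)$ for all gambles $F$ on $\mathscr Z_J$.*

**3.2. Optimality.** Our main result is a converse.

**Theorem 2.** *For any scopes, any local models and any $\varepsilon>0$, there is a system such that*
$$|\underline E_N(F(Z_J))-\underline G(F)|\le\varepsilon\quad\text{for all }F\colon\mathscr Z_J\to[0,1].\tag{2}$$
*Its marginals can be chosen identical and finitely generated, with positive lower probability for every value. If every $\mathscr Q_j$ has non-empty interior in its simplex, the system can moreover be chosen to respect the local models.*

Eq. (2) also holds for the upper previsions, and it implies that the local models are reproduced to within $\varepsilon$. The error cannot in general be removed (Example 3).

The difficulty is that $Z_j$ must be tightly constrained on its own, and yet be free to follow the quantities that overlap it. We resolve this by attaching to $Z_j$ a *level*, which is almost always zero. Each variable in $S_j$ enforces one link: that $Z_j$ is distributed alike on two consecutive levels. The local model is imposed only on the last level. Together, the links carry this constraint down to level zero. Each link also leaves room to resample the other quantities that use its variable. On the last level all overlapping quantities have been resampled, so the constraint is harmless there. This step-by-step replacement is a form of the hybrid argument used in cryptography.

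**3.3. Strongly Kuznetsov products.** One might hope to exclude such systems by requiring more factorisation. For linear local models this does not help.

**Theorem 3.** *Suppose that the local models are linear, and let $\varepsilon>0$. There are a system and a strongly Kuznetsov coherent lower prevision $\underline K_N$, with $\underline E_N\le\underline K_N\le\underline S_N$, such that Eq. (2) holds both for $\underline E_N$ and for $\underline K_N$.*

## 4. Consequences

Call $T\subseteq J$ a *matching* if the scopes $S_j$, $j\in T$, are pairwise disjoint. The empty set is a matching. The *matching polytope* is the convex hull of the indicator vectors of the matchings.

**4.1. Hölder-type inequalities.** For positive weights $w_j$, consider the inequality
$$\overline P\Big(\prod_{j\in J}f_j^{w_j}\Big)\le C\prod_{j\in J}\overline P(f_j)^{w_j}\quad\text{for all gambles }f_j\ge0\text{ on }\mathscr X_{S_j}.\tag{3}$$
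By Finner's theorem [8], every strong product satisfies it with $C=1$ as soon as
$$\sum_{j\in J_n}w_j\le1\quad\text{for all }n\in N.\tag{4}$$
For the independent natural extension, the valid weights are exactly those that strong factorisation provides.

**Theorem 4.** *If $w$ belongs to the matching polytope, every strongly factorising coherent lower prevision satisfies Eq. (3) with $C=1$. Otherwise, for every $C$, Eq. (3) fails for some independent natural extension, and for some strongly Kuznetsov coherent lower prevision.*

In the tournament, Eq. (4) allows the common weight $1/2$, whereas the matching polytope allows only $1/|J|$.

**4.2. The law of large numbers.** Example 1 shows that the law of large numbers in [7, Theorem 4] has no extension to general scopes with $k=2$. For nearly fair events, we can identify the parameter that takes the place of $k$. Let
$$\vartheta:=\max\sum_{j\in J}\langle e,v_j\rangle^2,$$
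where $e$ and the $v_j$ range over Euclidean unit vectors with $v_i\perp v_j$ whenever $S_i\cap S_j=\emptyset$. This is the Lovász number of the graph that joins disjoint scopes [15].

Consider all systems with $Z_j\in\{-1,1\}$ and $-\varepsilon\le\underline E_N(Z_j)\le\overline E_N(Z_j)\le\varepsilon$ for all $j$. Let $V_\varepsilon$ be the supremum over these systems of $\overline E_N\big((\sum_jZ_j/|J|)^2\big)$, and let $V:=\lim_{\varepsilon\downarrow0}V_\varepsilon$.

**Theorem 5.** *For any scopes,*
$$\frac2\pi\Big(\frac{\vartheta}{|J|}\Big)^2\le V\le\frac{\vartheta}{|J|}.$$
*Along a sequence of families of scopes, therefore, $V\to0$ if and only if $\vartheta/|J|\to0$.*

**4.3. The local lemma.** Fix $p_j\in(0,1)$ for $j\in J$. For $U\subseteq J$, let $b(U)$ be the sum of $\prod_{j\in T}(-p_j)$ over all matchings $T\subseteq U$. *Shearer's bound* $b^*$ equals $b(J)$ if all $b(U)$ are positive, and zero otherwise.

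**Corollary 6.** *For any scopes, consider all finite spaces, all marginals, and all events $A_j\subseteq\mathscr X_{S_j}$ with $\overline E_N(A_j)\le p_j$. The infimum of $\underline E_N(\bigcap_jA_j^c)$ over these choices is $b^*$.*

## 5. Iterated upper previsions

The fine answer can be recovered from more conservative local information. Enumerate each scope as $S_j=\{n_{j,1},\dots,n_{j,r_j}\}$. The enumerations are arbitrary, and need not agree on shared variables. For a gamble $f$ on $\mathscr X_{S_j}$, let
$$\overline H_j(f):=\overline P_{n_{j,1}}\big(\cdots\overline P_{n_{j,r_j}}(f)\cdots\big),$$
where each marginal acts on its own variable. This is the forward irrelevant product of Ref. [6], and $\overline H_j(f)\ge\overline E_N(f)$.

**Theorem 7.** *If positive weights $w_j$ satisfy Eq. (4), then for all gambles $f_j\ge0$ on $\mathscr X_{S_j}$,*
$$\overline E_N\Big(\prod_{j\in J}f_j^{w_j}\Big)\le\prod_{j\in J}\overline H_j(f_j)^{w_j}.$$
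*If $h_j$ are gambles on $\mathscr X_{S_j}$ with $\max h_j-\min h_j\le B$, where $B>0$, then for all $s>0$,*
$$\overline E_N\Big(\Big\{\frac1{|J|}\sum_{j\in J}\big[h_j-\overline H_j(h_j)\big]\ge s\Big\}\Big)\le\exp\Big(-\frac{2|J|s^2}{kB^2}\Big).$$

For distinct singleton scopes, the second inequality is Cozman's [2, Theorem 1]. Examples 1 and 2 show that $\overline H_j$ cannot be replaced by $\overline E_N$ in either inequality.

## 6. Conclusions

Given only the lower previsions of the individual quantities, epistemic independence guarantees their graph extension, and up to an arbitrarily small error it guarantees nothing more. Two questions remain open.

First, our marginals depend on the scopes and on the accuracy, and their spaces grow. We do not know whether Example 1 is possible with a bounded number of values per variable.

Secondly, local models with empty interior are reproduced only approximately. We do not know whether the events in Example 1 can have lower and upper probability exactly $1/2$.

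## Appendix A. Proofs of results

Distances between laws are in total variation. For non-negative vectors, we write $a\approx_\gamma b$ if $e^{-\gamma}b\le a\le e^\gamma b$. This relation is preserved by sums and by non-negative linear maps, and normalising both sides at most doubles $\gamma$. For mass functions it implies $\sum_x|a(x)-b(x)|\le e^\gamma-1$.

*Proof of Proposition 1.* Let $P\in\mathscr M(\underline E_N)$. Since $Z_{D_j}$ is a function of $X_{N\setminus S_j}$, productivity gives
$$P\big(\mathbb I_{\{Z_{D_j}=z\}}[f(Z_j)-\underline Q_j(f)]\big)\ge P\big(\mathbb I_{\{Z_{D_j}=z\}}[f(Z_j)-\underline E_N(f(Z_j))]\big)\ge0$$
for all $j$, $z$ and $f$. So the law of $Z_J$ under $P$ belongs to $\mathscr G$. □

The proof of Theorem 2 needs three lemmas. Delete from each $\mathscr Z_j$ the values of upper probability zero; no law in $\mathscr G$ gives them any mass. We can then fix a strictly positive $q_j\in\mathscr Q_j$.

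Enumerate the scopes as in Section 5, and fix $\eta\in(0,1)$. The *labels* for $j$ are the pairs of a value and a level:
$$\mathscr Y_j:=\mathscr Z_j\times\{0,\dots,r_j\}.$$
Let $\omega_j(0):=1-\eta$ and $\omega_j(t):=\eta/r_j$ for $1\le t\le r_j$. Put $\nu_j:=q_j\times\omega_j$ and $\nu:=\prod_j\nu_j$. For a law $\rho$ on $\mathscr Y_j$, write $\rho^t(z):=\rho(z,t)/\omega_j(t)$.

For $n=n_{j,t}$, let $\mathscr C_{j,n}$ be the set of laws $\rho$ on $\mathscr Y_j$ such that

- $\rho^{t-1}=\rho^t$; and
- if $t=r_j$, then $\rho^t$ is a non-negative multiple of an element of $\mathscr Q_j$.

This set is closed and convex, and contains $\nu_j$.

**Lemma 8.** *For every $\mu\in\mathscr G$ there is a strictly positive law $\tilde\mu$ for labels $Y_J\in\mathscr Y_J$ under which*
$$Y_j\mid Y_{J\setminus J_n}\in\mathscr C_{j,n}\quad\text{for all }j\in J\text{ and }n\in S_j,\tag{5}$$
*and the joint law of the first components is within $(|J|+1)\eta$ of $\mu$.*

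*Proof.* Start with $Y_J\sim\mu$, and attach a level to one index at a time. An untreated $Y_i$ takes values in $\mathscr Z_i$ and has *reference law* $q_i$. A treated one takes values in $\mathscr Y_i$ and has reference law $\nu_i$. We maintain the conditions

(U) $Y_i\mid Y_{D_i}\in\mathscr Q_i$ for untreated $i$;

(T) $Y_i\mid Y_{J\setminus J_n}\in\mathscr C_{i,n}$ for treated $i$ and $n\in S_i$.

They hold initially because $\mu\in\mathscr G$.

To treat $j$, draw $T\sim\omega_j$, and for each $i\ne j$ draw $W_i$ from its current reference law. These draws are independent of each other and of $Y_J$. Let
$$B_t:=\bigcup_{1\le s\le t}J_{n_{j,s}}\setminus\{j\},$$
so that $B_0=\emptyset$. Put $Y'_j:=(Y_j,T)$. For $i\ne j$, put $Y'_i:=W_i$ if $i\in B_T$, and $Y'_i:=Y_i$ otherwise.

We first check the conditions for $i\ne j$. Each has the form $Y_i\mid Y_I\in\mathscr C$, where $i\notin I$ and $\mathscr C$ contains the reference law of $i$. Given $(Y_I,T,W_{I\setminus\{j\}})$, the law of $Y'_i$ is either that reference law or the law of $Y_i$ given $Y_I$. Both belong to $\mathscr C$. Since $Y'_I$ is a function of these conditioning variables, $Y'_i\mid Y'_I\in\mathscr C$.

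We now check (T) for $j$. Let $n=n_{j,t}$ and $I=J\setminus J_n$. Then $j\notin I$ and $B_{t-1}\cap I=B_t\cap I$. Hence, for all $z$ and $y$,
$$\Pr(Y_j=z,\,Y'_I=y\mid T=t-1)=\Pr(Y_j=z,\,Y'_I=y\mid T=t).\tag{6}$$
Dividing by $\Pr(Y'_I=y)$ gives $\rho^{t-1}=\rho^t$ for the law $\rho$ of $Y'_j$ given $Y'_I=y$. If $t=r_j$, then $B_t=J\setminus(D_j\cup\{j\})$. On $\{T=t\}$, the tuple $Y'_I$ is then a function of $Y_{D_j}$ and the $W_i$. By (U), the right-hand side of Eq. (6), as a function of $z$, is a non-negative multiple of an element of $\mathscr Q_j$. So $\rho\in\mathscr C_{j,n}$.

After all indices have been treated, Eq. (5) holds. With probability at least $1-|J|\eta$, every $T$ was zero and no value was replaced. Finally, mix in $\nu$ with weight $\eta$. This makes the law strictly positive, and preserves Eq. (5) because $\nu$ satisfies it. □

We now take $\mathscr X_n:=\{1,\dots,m\}$ for all $n$, and make the labels functions of the variables. For a map $L_j$ on $\mathscr X_{S_j}$ and a given $n\in S_j$, we write $L_j(\xi,u)$ for its value at $x_n=\xi$ and $x_{S_j\setminus\{n\}}=u$.

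**Lemma 9.** *For every $\gamma>0$ and all large enough $m$, there are maps $L_j\colon\mathscr X_{S_j}\to\mathscr Y_j$ with the following property. Let $n\in N$, and let $\Theta$ be a set of at most $k+1$ pairs $(j,u)$ with $j\in J_n$ and $u\in\mathscr X_{S_j\setminus\{n\}}$. If $\xi$ is uniform on $\mathscr X_n$, then*
$$\text{the law of }(L_j(\xi,u))_{(j,u)\in\Theta}\ \approx_\gamma\ \prod_{(j,u)\in\Theta}\nu_j.$$

*Proof.* Draw all entries of all maps independently, those of $L_j$ from $\nu_j$. Fix $n$, $\Theta$ and a pattern of labels indexed by $\Theta$. The $m$ events that this pattern occurs at $\xi=1,\dots,m$ involve distinct entries, so they are independent. Their common probability is the corresponding product of the $\nu_j$, which is at least $a:=(\min_{j,y}\nu_j(y))^{k+1}$. By Hoeffding's inequality, the frequency of the pattern violates the required bounds with probability at most
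$$2\exp\big(-2ma^2(1-e^{-\gamma})^2\big).$$
The number of choices of $n$, $\Theta$ and the pattern is polynomial in $m$, so a union bound completes the proof. □

Write $L(x):=(L_j(x_{S_j}))_{j\in J}$. For $\mu\in\mathscr G$, define a strictly positive mass function on $\mathscr X_N$ by
$$P_\mu(x)\propto\frac{\tilde\mu(L(x))}{\nu(L(x))}.$$
Call a mass function $p$ on $\mathscr X_n$ *admissible* if, for every $j\in J_n$ and every $u\in\mathscr X_{S_j\setminus\{n\}}$, the law of $L_j(\xi,u)$ for $\xi\sim p$ is $\approx_{2\gamma}$ some element of $\mathscr C_{j,n}$. The admissible mass functions form a convex set.

**Lemma 10.** *The law of $L(X_N)$ under $P_\mu$ is $\approx_{2|N|\gamma}\tilde\mu$. Moreover, every conditional $P_\mu(\cdot\mid x_{N\setminus\{n\}})$ is admissible.*

*Proof.* Fix $y\in\mathscr Y_J$, and average $\prod_j\mathbb I_{\{L_j=y_j\}}$ uniformly over one coordinate at a time. At coordinate $n$, Lemma 9 lets us replace the remaining factors with $j\in J_n$ by the constants $\nu_j(y_j)$. This costs a factor between $e^{-\gamma}$ and $e^\gamma$, whatever the other coordinates are. The other factors do not involve $x_n$. So the uniform probability of $\{L=y\}$ is $\approx_{|N|\gamma}\nu(y)$. Multiplying by $\tilde\mu(y)/\nu(y)$ and normalising proves the first claim.

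Now fix $x_{N\setminus\{n\}}$. It determines the labels with indices outside $J_n$. Let $\kappa$ be the conditional law of $Y_{J_n}$ under $\tilde\mu$, given those labels. Then $P_\mu(\xi\mid x_{N\setminus\{n\}})$ is proportional to $\kappa/\prod_{i\in J_n}\nu_i$, evaluated at the labels indexed by
$$\Theta_0:=\{(i,x_{S_i\setminus\{n\}}): i\in J_n\}.$$
Given $(j,u)$, apply Lemma 9 to $\Theta_0\cup\{(j,u)\}$, multiply by this density, and normalise. There are two cases.

If $(j,u)\in\Theta_0$, the resulting law of the labels is $\approx_{2\gamma}\kappa$, and the $j$-marginal of $\kappa$ belongs to $\mathscr C_{j,n}$ by Eq. (5). Otherwise it is $\approx_{2\gamma}\kappa\times\nu_j$, so the law of $L_j(\xi,u)$ is $\approx_{2\gamma}\nu_j$, which also belongs to $\mathscr C_{j,n}$. □

*Proof of Theorem 2.* We first construct, for any $\delta\in(0,1)$, a system with two properties:

(a) under every $P\in\mathscr M(\underline E_N)$, the law of each $Z_j$ is within $\delta$ of $\mathscr Q_j$;

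(b) every element of $\mathscr G$ is within $\delta$ of the law of $Z_J$ under some $P\in\mathscr M(\underline E_N)$.

Choose $\eta$ with $(|J|+1)\eta=\delta/3$, a finite $\delta/3$-net $\mathscr G_0\subseteq\mathscr G$, and $\gamma$ with $e^{(8|N|+4)\gamma}-1\le\delta/3$. Take the maps of Lemma 9, and let $Z_j$ be the first component of $L_j(X_{S_j})$. Let $\mathscr M(\underline P_n)$ be the convex hull of all conditionals $P_\mu(\cdot\mid x_{N\setminus\{n\}})$ with $\mu\in\mathscr G_0$. There are finitely many of these, and they are strictly positive.

By Eq. (1), $P_\mu\in\mathscr M(\underline E_N)$ for all $\mu\in\mathscr G_0$. Property (b) follows from Lemmas 8 and 10.

For (a), let $P\in\mathscr M(\underline E_N)$, and let $\rho$ be the law of $L_j(X_{S_j})$ under $P$. All elements of $\mathscr M(\underline P_n)$ are admissible by Lemma 10. For each $n\in S_j$, we condition on $X_{N\setminus\{n\}}$, apply Eq. (1) and average. This shows that $\rho$ is $\approx_{2\gamma}$ some element of $\mathscr C_{j,n}$. Therefore
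$$\rho^0\approx_{4\gamma}\rho^1\approx_{4\gamma}\dots\approx_{4\gamma}\rho^{r_j}\approx_{2\gamma}cq$$
for some $c\ge0$ and $q\in\mathscr Q_j$. The law of $Z_j$ is $\sum_t\omega_j(t)\rho^t$, which is thus $\approx_{(4r_j+2)\gamma}cq$. It follows that $c>0$, and normalising shows that this law is $\approx_{(8r_j+4)\gamma}q$. This proves (a).

To obtain Eq. (2), define $\mathscr G^\delta$ in the same way as $\mathscr G$, but with the closed $\delta$-neighbourhoods of the $\mathscr Q_j$. By (a) and Proposition 1, all laws of $Z_J$ under $\mathscr M(\underline E_N)$ belong to $\mathscr G^\delta$. These compact sets decrease to $\mathscr G$ as $\delta\downarrow0$. For small enough $\delta\le\varepsilon$, every element of $\mathscr G^\delta$ is therefore within $\varepsilon$ of $\mathscr G$. Together with (b), this gives Eq. (2).

Suppose next that the $\mathscr Q_j$ have non-empty interior, and choose the $q_j$ to be interior points. We may assume $\varepsilon<1$. Put
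$$q:=\prod_jq_j,\qquad\lambda:=\tfrac\varepsilon2\min q,\qquad\mathscr Q'_j:=(1-\lambda)\mathscr Q_j+\lambda q_j.$$
For $\mu\in\mathscr G$, let $\mu':=(1-\frac\varepsilon2)\mu+\frac\varepsilon2q$. Under $\mu'$, each conditional law of $Z_j$ given $Z_{D_j}$ mixes an element of $\mathscr Q_j$ with $q_j$, and gives $q_j$ weight at least $\lambda$. It therefore belongs to $\mathscr Q'_j$. Apply the construction to the $\mathscr Q'_j$, with $\delta\le\varepsilon/2$ so small that their $\delta$-neighbourhoods lie in the $\mathscr Q_j$. By (a), the system respects the original local models. Proposition 1 and property (b), applied to the laws $\mu'$, give Eq. (2).

Finally, to make the marginals identical, replace each $X_n$ by a tuple $(X_{n,n'})_{n'\in N}$ with marginal $\underline E_N$, and let the $Z_j$ read only the coordinates $X_{n,n}$. By associativity and marginalisation, the lower prevision of these coordinates is again $\underline E_N$. This common marginal is finitely generated by Eq. (1), and gives every value positive lower probability by factorisation. □

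For Theorem 3 we use the maximal tensor product of convex sets [16]. See Ref. [1] for Kuznetsov's condition with two variables.

**Lemma 11.** *Consider finitely generated marginals. Let $\mathscr K_N$ be the set of mass functions $P$ such that $P(\prod_nf_n)\ge0$ whenever the gambles $f_n$ on $\mathscr X_n$ all satisfy $\underline P_n(f_n)\ge0$. Its lower envelope $\underline K_N$ is strongly Kuznetsov, and $\underline E_N\le\underline K_N\le\underline S_N$.*

*Proof.* The set $\mathscr K_N$ contains the products of elements of the $\mathscr M(\underline P_n)$. Taking all but one of the $f_n$ to be indicators shows that its elements satisfy Eq. (1). This gives the two inequalities.

Define $\mathscr K_R$ in the same way for $R\subseteq N$. For disjoint $R$ and $R'$, the product of an element of $\mathscr K_R$ and one of $\mathscr K_{R'}$ belongs to $\mathscr K_{R\cup R'}$. Since we may also take $f_n=1$ outside $R$, the set of $R$-marginals of $\mathscr K_N$ is exactly $\mathscr K_R$.

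Let $\mathscr B_R$ be the convex cone generated by the products $\prod_{n\in R}f_n$ with all $\underline P_n(f_n)\ge0$. It is finitely generated and contains all non-negative gambles on $\mathscr X_R$. By Farkas's lemma, a gamble $f$ on $\mathscr X_R$ has $\underline K_N(f)\ge0$ if and only if $f\in\mathscr B_R$.

Let $f$ and $g$ depend on disjoint sets $I$ and $O$. Take non-degenerate intervals
$$[a,b]\supseteq[\underline K_N(f),\overline K_N(f)],\qquad[c,d]\supseteq[\underline K_N(g),\overline K_N(g)],$$
and put $u:=(b-f)/(b-a)$ and $v:=(d-g)/(d-c)$. Then $u,1-u\in\mathscr B_I$ and $v,1-v\in\mathscr B_O$, and
$$fg=ac\,uv+ad\,u(1-v)+bc\,(1-u)v+bd\,(1-u)(1-v).$$
The four gambles $uv$, $u(1-v)$, $(1-u)v$ and $(1-u)(1-v)$ belong to $\mathscr B_N$ and sum to one. So for $P\in\mathscr K_N$, the number $P(fg)$ is a convex combination of $ac$, $ad$, $bc$ and $bd$. Shrinking the intervals shows that it lies in the required interval product. Both endpoints are attained by products of elements of $\mathscr K_I$, $\mathscr K_O$ and $\mathscr K_{N\setminus(I\cup O)}$. □

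*Proof of Theorem 3.* Given $\delta$, choose $\eta$ and $\mathscr G_0$ as before. Since $\mathscr Q_j=\{q_j\}$, each $\mathscr C_{j,n}$ is defined within the simplex by equations $\rho(g)=0$, $g\in\Gamma_{j,n}$. We take $\Gamma_{j,n}$ finite and closed under negation, with $|g|\le1$ for all its elements. Moreover, $\bigcap_{n\in S_j}\mathscr C_{j,n}=\{\nu_j\}$. By compactness there is a $\tau\in(0,1)$ such that, for every $j$, a law $\rho$ with $|\rho(g)|\le\tau$ for all $g\in\bigcup_{n\in S_j}\Gamma_{j,n}$ is within $\delta$ of $\nu_j$.

Choose $\gamma$ as before, and so small that $\beta:=e^{2\gamma}-1\le(\tau/2)^{|N|}$. Define $L_j$, $Z_j$ and $P_\mu$ as before, but use larger marginal sets. Let $\mathscr A_n$ consist of the indicators of the points of $\mathscr X_n$ and all gambles
$$\tau+g(L_j(\cdot,u)),\qquad j\in J_n,\ g\in\Gamma_{j,n},\ u\in\mathscr X_{S_j\setminus\{n\}}.$$
Let $\mathscr M(\underline P_n)$ be the set of mass functions that are non-negative on $\mathscr A_n$. Every admissible $p$ satisfies
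$$|p(g(L_j(\cdot,u)))|\le\beta,\tag{7}$$
so this polytope is non-empty. Property (a) follows from Eq. (1) and the choice of $\tau$.

We claim that $P_\mu\in\mathscr K_N$. By Farkas's lemma, it suffices to check that $P_\mu(\prod_nf_n)\ge0$ for $f_n\in\mathscr A_n$. Such a product has the form $\mathbb I_A\prod_{n\in I}(\tau+g_n)$, where $A$ depends only on $X_{N\setminus I}$ and each $g_n$ is one of the gambles in Eq. (7). Expand it. The term without any $g_n$ has expectation $\tau^{|I|}P_\mu(A)$. In any other term, pick one factor $g_n$ and condition on $X_{N\setminus\{n\}}$. By Lemma 10 and Eq. (7), the expectation of that term is at most $\beta P_\mu(A)$ in absolute value. The total is at least
$$(\tau^{|N|}-2^{|N|}\beta)P_\mu(A)\ge0,$$
which proves the claim.

So (b) holds already for the subset $\mathscr K_N$ of $\mathscr M(\underline E_N)$. The argument with $\mathscr G^\delta$ gives Eq. (2) for both lower previsions, and Lemma 11 gives the rest. □

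*Proof of Theorem 4.* The first part uses Hölder's inequality in the manner of Janson [13]. Strong factorisation, applied to $f$ and $-g$, gives $\overline P(fg)=\overline P(f)\overline P(g)$ for non-negative gambles on disjoint sets of variables. Write $w=\sum_T\lambda_T\mathbb I_T$ as a convex combination of matchings, with all $\lambda_T>0$. Then
$$\overline P\Big(\prod_jf_j^{w_j}\Big)\le\prod_T\overline P\Big(\prod_{j\in T}f_j\Big)^{\lambda_T}=\prod_j\overline P(f_j)^{w_j}.$$

Now let $w$ lie outside the matching polytope. There is then a vector $c$ with $\sum_jc_jw_j>\alpha(J)$, where
$$\alpha(U):=\max\Big\{\sum_{j\in T}c_j: T\subseteq U\text{ a matching}\Big\}.$$
Since subsets of matchings are matchings, we may replace $c$ by its positive part. Fix $\theta\in(0,1)$ with $(1+\theta)^{|J|}\le2$. For $s\in(0,1)$, put $a(U):=\theta^{|U|}s^{\alpha(U)}$.

We claim that there is a law $\mu$ on $\{0,1\}^J$ with $\mu(\prod_{j\in U}Z_j)=a(U)$ for all $U\subseteq J$. Indeed, $a(\emptyset)=1$. Since $\alpha$ is monotone, the masses prescribed by inclusion–exclusion satisfy
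$$\sum_{U'\supseteq U}(-1)^{|U'\setminus U|}a(U')\ge a(U)\big[2-(1+\theta)^{|J|}\big]\ge0.$$
For $U\subseteq D_j$ we have $a(U\cup\{j\})=\theta s^{c_j}a(U)$. So under $\mu$, $Z_j$ is independent of $Z_{D_j}$ and has mean $\theta s^{c_j}$. In other words, $\mu\in\mathscr G$ for the linear local models with these means.

Suppose that Eq. (3) holds with a constant $C$ throughout either of the two classes in the statement. Apply it to $f_j=Z_j$ in the systems of Theorem 3, and let $\varepsilon\downarrow0$. We obtain
$$\theta^{|J|}s^{\alpha(J)}\le Cs^{\sum_jc_jw_j},$$
which is false for small $s$. □

*Proof of Theorem 5.* Take uniform local models on $\{-1,1\}$. By Theorem 2, Proposition 1 and the convergence of $\mathscr G^\delta$ to $\mathscr G$,
$$|J|^2V=\max_{\mu\in\mathscr G}\mu(\Sigma^2),\qquad\text{where }\Sigma:=\sum_jZ_j.$$
For $\mu\in\mathscr G$, the $Z_j$ are unit vectors in $L^2(\mu)$, and they are orthogonal when their scopes are disjoint. If $\|\Sigma\|>0$, take $e:=\Sigma/\|\Sigma\|$. The Cauchy–Schwarz inequality gives $\|\Sigma\|=\sum_j\langle e,Z_j\rangle\le\sqrt{|J|\vartheta}$, which is the upper bound.

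For the lower bound we use hyperplane rounding [10]. Take vectors that attain $\vartheta$, with signs chosen so that $\langle e,v_j\rangle\ge0$. Let $W$ be a standard Gaussian vector, and put $Z_j:=\operatorname{sign}\langle v_j,W\rangle$. Since $v_j$ is orthogonal to all $v_i$ with $i\in D_j$, the law of $Z_J$ belongs to $\mathscr G$. Moreover,
$$\|\Sigma\|\ge\mathbb E\big[\Sigma\,\langle e,W\rangle\big]=\sqrt{2/\pi}\sum_j\langle e,v_j\rangle\ge\sqrt{2/\pi}\,\vartheta.\qquad\square$$

*Proof of Corollary 6.* We use Shearer's theorem [18] in the form given by Scott and Sokal [17, Theorem 4.1]. Suppose that each $A_j$ has probability at most $p_j$ conditional on the non-occurrence of any family of events $A_i$, $i\in D_j$. Then $\bigcap_jA_j^c$ has probability at least $b^*$. This value is attained by events of probabilities at most $p_j$ for which each $A_j$ is independent of $(A_i)_{i\in D_j}$.

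So $\underline G(\{Z_J=0\})=b^*$ for the local models $\mathscr Q_j=\{q: q(1)\le p_j\}$ on $\{0,1\}$. These have non-empty interior, so Proposition 1 and the last part of Theorem 2 give the result. □

*Proof of Theorem 7.* We adapt the entropy method of Ref. [9], using a random order of the variables. By continuity we may assume that all $f_j$ are strictly positive. Fix $P\in\mathscr M(\underline E_N)$, and let $R$ be the mass function proportional to $P\prod_jf_j^{w_j}$. With $\mathrm{KL}$ denoting relative entropy,
$$\log P\Big(\prod_jf_j^{w_j}\Big)=\sum_jw_jR(\log f_j)-\mathrm{KL}(R\|P).\tag{8}$$
For $n\notin I$, define
$$d(n\mid I):=\sum_{x_I:\,R(x_I)>0}R(x_I)\min_{p\in\mathscr M(\underline P_n)}\mathrm{KL}\big(R(X_n\mid x_I)\,\|\,p\big).$$
This is non-negative. It is non-decreasing in $I$, because the minimum is a convex function of the conditional law. By the chain rule and Eq. (1), every ordering of $N$ satisfies
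$$\mathrm{KL}(R\|P)\ge\sum_nd(n\mid\text{the predecessors of }n).$$

Give the indices $j$ independent exponential times with rates $w_j$, and visit them in order of time. When visiting $j$, list the variables of $S_j$ that have not yet been listed, following its enumeration. List any variables outside all scopes at the end. The variable $n=n_{j,t}$ is listed during the visit to $j$ with probability $w_j/\sum_{i\in J_n}w_i\ge w_j$, and in that case $n_{j,1},\dots,n_{j,t-1}$ all precede it. Averaging over the order gives
$$\mathrm{KL}(R\|P)\ge\sum_jw_j\sum_{t=1}^{r_j}d\big(n_{j,t}\mid\{n_{j,1},\dots,n_{j,t-1}\}\big)=\sum_jw_j\,\mathrm{KL}(R_{S_j}\|P^j).$$
Here $P^j$ is the law on $\mathscr X_{S_j}$ whose successive conditionals are the minimisers in $d$. On histories with $R$-probability zero, we use any element of the marginal set. Then $P^j(f_j)\le\overline H_j(f_j)$, and Jensen's inequality gives
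$$R(\log f_j)-\mathrm{KL}(R_{S_j}\|P^j)\le\log P^j(f_j).$$
Substituting in Eq. (8) proves the first inequality.

For the second, take $w_j:=1/k$ and $f_j:=\exp(\lambda[h_j-\overline H_j(h_j)])$ with $\lambda:=4s/B^2$. Hoeffding's lemma, applied to each linear prevision below $\overline H_j$, gives $\overline H_j(f_j)\le e^{\lambda^2B^2/8}$. Markov's inequality completes the proof. □

## Appendix B. Counterexamples

**Example 1** (No law of large numbers when each variable is used twice). Let $|J|\ge3$, let $N$ be the set of two-element subsets of $J$, and let $S_j:=\{n\in N: j\in n\}$. This is the tournament: $k=2$, and every $D_j$ is empty. For uniform local models on $\{0,1\}$, the set $\mathscr G$ contains the law under which all $Z_j$ equal one fair coin.

For every $\varepsilon>0$, Theorem 2 therefore gives events $A_j:=\{Z_j=1\}$ with
$$\tfrac12-\varepsilon\le\underline E_N(A_j)\le\overline E_N(A_j)\le\tfrac12+\varepsilon$$
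and
$$\overline E_N(\{\text{all or none of the }A_j\text{ occur}\})\ge1-\varepsilon.$$
By Theorem 3, the same is possible for a strongly Kuznetsov product.

Under the strong product of the same marginals, the frequency of these events differs from $1/2$ by at least $\varepsilon+s$ with upper probability at most $2e^{-|J|s^2}$, by [9, Theorem 1.1]. ♦

**Example 2** (Three variables). Take the same scopes with $|J|=3$, and let $p\in(0,1)$. Make all $Z_j$ equal to one coin with mean $p$. Theorem 2 gives three events of upper probability at most $p+\varepsilon$ whose intersection has upper probability at least $p-\varepsilon$. For the strong product, Finner's bound on the intersection is $(p+\varepsilon)^{3/2}$.

For these scopes and $p_j=p$, the infimum in Corollary 6 is $\max\{1-3p,0\}$, which vanishes from $p=1/3$ onwards. With stochastically independent variables, three such events can cover the space only if $p\ge(3-\sqrt5)/2\approx0.382$ [11, Theorem 4]. ♦

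**Example 3** (The error in Theorem 2 is necessary). Take Example 1 with $|J|=3$, and suppose that Eq. (2) holds with $\varepsilon=0$. Then some $P\in\mathscr M(\underline E_N)$ makes $A_1$, $A_2$ and $A_3$ almost surely equal, each with probability $1/2$. For every $n$, one of these events does not depend on $X_n$. Conditioning $P$ on $A_1$ therefore preserves Eq. (1). This gives $\overline E_N(A_1)=1$, whereas Eq. (2) requires $\overline E_N(A_1)=1/2$. ♦
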